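# Exact Equilibrium Laws and the Cost of Exploration in Random Network Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Simulations suggest that smooth Q-Learning earns less in a random network game when agents explore more. We show that, when payoffs are independent across agents, the distribution of its equilibria can be found exactly, at finite size and on any network. We count each equilibrium with its fixed point index, so that a unique equilibrium is counted once. For Gaussian payoffs, the resulting law is that of a monotone system with one scalar equation per agent. It is a probability measure at all exploration rates if agents have at most eleven actions, and this fails at twelve. We deduce that each agent's index-weighted expected payoff is non-increasing in every agent's exploration rate. This holds on all networks with at most eleven actions per agent, and in two-player games of any size. It extends to two-action games with symmetric log-concave payoffs, but fails for general symmetric payoffs. When exploration is high enough to make learning a contraction, our laws describe the limit of Q-Learning for any number of actions. They do so exactly for bounded payoffs, and up to an exponentially small total variation error for Gaussian ones.

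## 1. Introduction

A learning agent must decide how much to explore. In smooth Q-Learning this choice is one parameter per agent, and enough exploration guarantees convergence (Hussain et al., 2023b). The effect on payoffs is less well understood, and in a fixed game it can go either way (Leonardos & Piliouras, 2022). However, Hussain, Belardinelli and Paccagnan (2023a) averaged over random network games with five to twenty agents, and observed that Social Welfare falls as exploration rises.

There is no evident reason for such a rule to hold exactly. Exploration is costly against fixed opponents, but an agent's influence returns to it along every cycle of the network, including the cycle formed by a single undirected edge. At equilibrium, the strategies that an agent faces are therefore correlated with its own payoff matrices. Mean-field methods handle this feedback by sending the size of the game to infinity, which gives nothing exact about five agents. We therefore ask:

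*In a random network game of fixed size, what is the distribution of the equilibrium, and does each agent's exploration cost every agent on average?*

**Main Contributions** We first compute the law of the Quantal Response Equilibria (QRE), counted with their indices. For Gaussian and other rotation invariant payoffs, all of an agent's payoff matrices can be replaced by one random vector. What remains is a system of $N$ scalar equations (Theorem 3.2). For independent payoff entries with light-tailed densities, the percentile ranks of the equilibrium rewards are exactly independent and uniform (Theorem 3.5).

The scalar system preserves order, although the game has no such structure. We use this to prove that exploration lowers expected equilibrium payoffs agent by agent (Theorem 4.1). An example shows that the shape of the payoff distribution matters (Proposition 4.3). Finally, we transfer these results to the limit of Q-Learning (Section 5). We make no claim about payoffs along non-convergent trajectories.

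**Related Work** Galla & Farmer (2013), Sanders et al. (2018), Hussain & Belardinelli (2023) and Chan et al. (2024) describe Q-Learning in random games through statistical physics. Garnier-Brun et al. (2024) study average rewards in a related binary game. These analyses allow correlations between agents' payoffs, which we do not, but they are heuristic and asymptotic. Rigorous work on network games gives conditions for convergence (Hussain et al., 2024; Leonte et al., 2025), rather than the distribution of the limit.

Equilibria have been counted without signs in random games (McLennan, 2005) and in random neural networks (Stubenrauch et al., 2022; Touboul, 2026). Touboul's work is technically the closest to ours. It finds the exponential growth rate of the expected count, and contains the Gaussian conditioning and the determinant second moment that we use in Theorem 5.2.

Our starting tool is also known. The signed Kac–Rice formula, and its factorisation over independent equations, appear in Stecconi (2021) and Mathis & Stecconi (2022). Our contribution is to identify the resulting measure with the solution of a monotone system, to determine when it is positive, and to derive the consequences for payoffs and learning. We know of no earlier exact law or payoff monotonicity theorem for the QRE of finite random network games.

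## 2. Preliminaries

There are $N$ agents. Agent $k$ has $n_k\ge2$ actions and a mixed strategy $x_k$, and $n=\sum_k n_k$. Its payoff depends on a non-empty set $\mathcal N_k$ of $d_k$ other agents. The network may be directed. We join the payoff matrices into $A_k=[A^{kl}]_{l\in\mathcal N_k}$ and the opponents' strategies into $X_k=(x_l)_{l\in\mathcal N_k}$. Rewards, payoffs and Social Welfare are
$$r_k=A_kX_k,\qquad u_k=\langle x_k,r_k\rangle,\qquad SW=\sum_k u_k .$$
We write $A$ for the $n\times n$ matrix with blocks $A^{kl}$, set to zero off the network. Norms are Euclidean or operator norms.

**Learning Model** Given exploration rates $T=(T_k)_k\in(0,\infty)^N$, smooth Q-Learning is the dynamic
$$\frac{\dot x_{ki}}{x_{ki}}=r_{ki}-\langle x_k,r_k\rangle+T_k\sum_j x_{kj}\ln\frac{x_{kj}}{x_{ki}}. \tag{SQL}$$
Let $s(y)_i=e^{y_i}/\sum_je^{y_j}$. Interior trajectories are given by $x_k=s(y_k)$, where $\dot y_k=r_k-T_ky_k$. The long-run time average of $SW$ is denoted $TSW$.

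It is convenient to describe equilibria by their rewards. For $q\in\mathbb R^n$, put $x_k(q)=s(q_k/T_k)$ and $F_k(q)=A_kX_k(q)$.

**Definition 2.1 (QRE and Index).** A *QRE* is a solution of $q=F(q)$. Its strategies $x(q)$ form a rest point of (SQL), and its payoffs are $u_k(q)=\langle x_k(q),q_k\rangle$. Its *index* is $\operatorname{ind}(q)=\operatorname{sgn}\det(I-DF(q))$.

We use the following standard contraction criteria (compare Hussain et al., 2024; Wang, 2026).

**Lemma 2.2.** *Suppose that $\|A\|<2\min_kT_k$, or that there are $c_k>0$ with $\sum_l\|A^{kl}\|c_l<2T_kc_k$ for all $k$. Then the QRE is unique, and (SQL) converges to it from every interior initial condition.*

**Random Games** The network is fixed and the payoffs are random.

**Assumption 2.3.** The matrices $A_1,\dots,A_N$ are independent, with densities bounded by $Ce^{-c\|A_k\|}$ for some $C,c>0$.

We consider three classes of such games.

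- *Isotropic:* the density of each $A_k$ is invariant under $A_k\mapsto OA_kO'$ for all orthogonal $O,O'$. Examples are *Gaussian games*, with independent $N(0,1)$ entries, and Gaussian games conditioned on $\|A_k\|\le b$ for all $k$.
- *Row-independent:* the rows of each $A_k$ are independent, with densities bounded as above.
- *Binary log-concave:* every $n_k=2$, and the entries of each $A_k$ are i.i.d. with an even log-concave density.

Adding a constant to all entries of $A_k$ only shifts rewards and payoffs. The last class therefore covers, for example, two-action games with uniform payoffs on $[0,5]$.

Almost surely there are finitely many QRE and their indices sum to one (Lemma A.1). The index thus gives a way to average over equilibria without choosing a selection rule.

**Definition 2.4 (Index Law).** The *index law* $\mu_T$ and the *expected equilibrium payoff* $V_k(T)$ are given by
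$$\int f\,d\mu_T=\mathbb E\sum_{q=F(q)}\operatorname{ind}(q)f(q),\qquad V_k(T)=\int u_k\,d\mu_T .$$

In general $\mu_T$ is a signed measure of total mass one. If the QRE is almost surely unique, then $\mu_T$ is its ordinary distribution and $V_k$ is its ordinary expected payoff.

## 3. The Law of the Equilibrium

In this section we compute $\mu_T$, first for isotropic games and then for row-independent ones. Full proofs are in the appendices.

**Isotropic Games** Let $g_1,\dots,g_N$ be independent, with $g_k$ distributed as one column of $A_k$. Denote the density of $g_k$ by $\gamma_k$. If $X_k$ were independent of $A_k$, then $r_k$ would be distributed as $\|X_k\|g_k$. Imposing this relation on all agents at once gives the following system.

**Definition 3.1 (Reduced System).** The *reduced system* for $\theta\in(0,\infty)^N$ is
$$T_k\theta_k=\Lambda_k(\theta):=\Big(\sum_{l\in\mathcal N_k}\|s(\theta_lg_l)\|^2\Big)^{1/2},\qquad k=1,\dots,N. \tag{1}$$
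A solution has rewards $q^\theta=(T_k\theta_kg_k)_k$ and strategies $s(\theta_kg_k)$.

For a probability vector $x$, define
$$L(x)=\frac{\sum_ix_i^2\ln x_i}{\sum_ix_i^2}-\sum_ix_i\ln x_i .$$
Put $\sigma_k(q)=\|X_k(q)\|$, and let $M(q)$ be the $N\times N$ matrix
$$M_{kl}=\mathbf 1\{l\in\mathcal N_k\}\,\frac{\|x_l\|^2}{\sigma_k^2}\,L(x_l).$$
We show in Appendix B that $\partial\ln\Lambda_k/\partial\ln\theta_l=M_{kl}\ge0$ at the strategies $x_l=s(\theta_lg_l)$. So $\Lambda$ is non-decreasing. It is also bounded and bounded away from zero. By Tarski's fixed point theorem, (1) has a largest solution $\theta^*(T)$, whose rewards we denote $q^*$.

**Theorem 3.2.** *Consider an isotropic game on any network, with any positive exploration rates.*

1. *The index law has density*
$$\det\big(I-M(q)\big)\prod_k\sigma_k(q)^{-n_k}\,\gamma_k\!\left(\frac{q_k}{\sigma_k(q)}\right). \tag{2}$$
2. *For every measurable $f$ of polynomial growth,*
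$$\int f\,d\mu_T=\mathbb E\sum_{\theta\text{ solves }(1)}\operatorname{sgn}\det\big(I-M(q^\theta)\big)\,f(q^\theta). \tag{3}$$
3. *Suppose that every $n_k\le11$, or that the QRE is almost surely unique. Then (1) almost surely has one solution, and $\mu_T$ is the distribution of $q^*$.*
4. *In a two-player Gaussian game with $n_1,n_2\ge12$, the density (2) is negative on a non-empty open set, for every $T$.*

The idea of the proof is as follows. The density of $\mu_T$ at $q$ involves the mean of $\det(I-DF)$ given $F(q)=q$. This conditioning fixes $A_k$ in the direction $X_k$. Every orthogonal direction contributes a rank one term with a symmetric sign, and such terms drop out of the mean of a determinant. What survives is the Jacobian of the reduced system.

The number eleven comes from the next inequality, since each row sum of $M$ is an average of values of $L$.

**Lemma 3.3.** *The maximum of $L$ over the simplex is less than one if there are at most eleven actions. It is greater than one if there are at least twelve.*

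*Remark 3.4.* Replacing each $\|s(\theta_lg_l)\|^2$ in (1) by its expectation gives the familiar mean-field variance equation. Theorem 3.2 says that omitting this expectation accounts for every finite-size effect on the index law, however many short cycles the network has.

**Row-Independent Games** Without rotation invariance, the role of $q_k/\sigma_k$ is played by a vector of percentile ranks. For deterministic $q$, let
$$\Psi_{ki}(q)=\mathbb P\big(F_{ki}(q)\le q_{ki}\big).$$
This is the rank of $q_{ki}$ among the rewards that a freshly drawn payoff row would earn against the same opponents.

**Theorem 3.5.** *In a row-independent game, $\mu_T$ has density $\det D\Psi$, and its image under $\Psi$ is the uniform distribution on $[0,1]^n$. In particular, if there is almost surely a unique QRE $\bar q$, then the $n$ ranks $\Psi_{ki}(\bar q)$ are independent and uniform.*

Without feedback, this would be the sequential transformation of Rosenblatt (1952). The theorem shows that it survives on networks with cycles.

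## 4. Exploration Reduces Expected Payoff

We now use these laws to compare exploration rates. The inequality $T\le T'$ is meant coordinatewise.

**Theorem 4.1.** *Let $T\le T'$, and suppose that one of the following holds.*

- *(a) The game is isotropic and every $n_k\le11$.*
- *(b) The game is isotropic, and the QRE is almost surely unique at both $T$ and $T'$.*
- *(c) The game is isotropic and the network is a directed ring, $\mathcal N_k=\{k-1 \bmod N\}$. This includes two-player games of every size.*
- *(d) The game is binary log-concave.*

*Then $V_k(T')\le V_k(T)$ for every agent $k$, with strict inequality if $T_k'>T_k$. In particular, $\sum_kV_k(T')<\sum_kV_k(T)$ whenever $T'\ne T$.*

The mechanism can be read from (1). An agent who explores more plays a more evenly mixed strategy. This averages out its neighbours' payoff entries, so their actions become harder to tell apart. They gain less from choosing well, and mix more evenly in turn.

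*Remark 4.2.* In a Gaussian game, adding an edge raises $\Lambda$ and leaves the law of $g$ unchanged. In case (a), the same proof therefore shows that a new edge lowers no agent's $V_k$.

Independence and symmetry of the payoffs are not enough for Theorem 4.1, even when learning always converges.

**Proposition 4.3.** *There is a random two-action game on a ring of four agents, together with rates $T\le T'$, with the following properties. The entries of each $A_k$ are i.i.d. with a bounded, even, compactly supported density. At both rates, (SQL) converges to a unique QRE for every draw of the payoffs. Yet $\mathbb E[TSW]$ is strictly larger at $T'$.*

In this example payoffs are close to two-valued. A pure opponent then often leaves an agent nearly indifferent, and exploration by that opponent breaks the tie.

## 5. The Limit of Q-Learning

With bounded payoffs, Lemma 2.2 can hold for every draw of the game. Taking all $c_k=1$ turns the preceding theorems into statements about learning, with no signs involved.

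**Corollary 5.1.** *Suppose that $\|A^{kl}\|\le b$ almost surely for all $k,l$, and consider the region where $T_k>bd_k/2$ for all $k$. There, (SQL) converges from every interior initial condition, and the following hold.*

1. *In an isotropic game with any numbers of actions, the limit is distributed as $(s(\theta_k^*g_k))_k$.*
2. *In a row-independent game, the ranks of the limiting rewards are independent and uniform.*
3. *In an isotropic or binary log-concave game, each agent's expected long-run payoff is non-increasing in every $T_l$, and $\mathbb E[TSW]$ is strictly decreasing in every $T_l$.*

Gaussian payoffs are unbounded, so the contraction criteria fail with positive probability. The exceptional games may have many QRE, and we must control their contribution to $\mu_T$.

**Theorem 5.2.** *Consider a Gaussian game on any network, with any numbers of actions. Suppose that $\tau:=\min_kT_k\ge4\sqrt n$. The game can be coupled with $g$ so that, with probability at least*
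$$1-2e^{-\tau^2/32}\ \ge\ 1-2e^{-n/2},$$
*(SQL) converges from every interior initial condition to exactly $(s(\theta^*_kg_k))_k$.*

**Discussion** On the complete graph with a fixed number of actions, Theorem 5.2 applies at rates of order $\sqrt N$. This is also the order of the rewards, so the limiting strategies do not become uniform as $N$ grows. A mean-field limit describes a few agents at a time. Here the joint law of all $N$ agents is determined up to an error exponentially small in $N$.

At low exploration rates our results concern equilibria only. If a game has several QRE, or if Q-Learning cycles, then the index-weighted payoff need not equal the payoff that learning achieves.

## 6. Conclusion

With independent isotropic payoffs, the index-weighted equilibria of a finite network game have the same law as the signed solutions of a monotone scalar system. This gives the exact distribution of the limit of Q-Learning in the contractive regime. It also turns the decline in welfare observed by Hussain et al. (2023a) into a theorem about each agent and each exploration rate, in the cases listed in Theorem 4.1.

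Three questions about monotonicity remain open. They concern general networks with twelve or more actions and multiple QRE, uniform payoffs with three or more actions, and time averages along non-convergent trajectories.

## A. Preliminaries

*Proof of Lemma 2.2.* The Jacobian $\operatorname{diag}(x)-xx^\top$ of $s$ is symmetric, with absolute row sums $2x_i(1-x_i)\le\frac12$. So $s$ is $\frac12$-Lipschitz. Let $\Delta$ be the difference of two solutions of $\dot y_k=r_k-T_ky_k$. Then
$$\frac{d^+}{dt}\|\Delta\|\le\Big(\frac{\|A\|}2-\min_kT_k\Big)\|\Delta\|,\qquad \frac{d^+}{dt}\|\Delta_k\|\le\frac12\sum_l\|A^{kl}\|\|\Delta_l\|-T_k\|\Delta_k\|.$$
Under the respective hypotheses, $\|\Delta\|$ or $\max_k\|\Delta_k\|/c_k$ decays exponentially. A QRE exists by Brouwer's theorem, so one of the two solutions can be taken stationary. □

We use two standard facts about a locally Lipschitz map $G$ in equal dimensions (Federer, 1969). The first is the signed area formula
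$$\int f\,\det DG\,dq=\int\sum_{G(q)=\xi}f(q)\operatorname{sgn}\det DG(q)\,d\xi,$$
valid when the left side converges absolutely. The second is that, if $G$ is proper over a connected open set, then $\sum_{G(q)=\xi}\operatorname{sgn}\det DG(q)$ is almost everywhere constant on that set. This constant is the degree of $G$.

The next two lemmas are versions of the signed Kac–Rice formula and its factorisation. We prove them under the hypotheses we need.

Consider a random map $F(q)=\xi+B\phi(q)$, where $\phi$ is smooth, bounded and has bounded derivative. Suppose that $B$ lies in a fixed linear space of matrices, and that $(\xi,B)$ has a density $\rho\le Ce^{-c(\|\xi\|+\|B\|)}$. Our game has this form. Indeed, write $A_k=\xi_k\mathbf 1^\top/d_k+B_k$ with $B_k\mathbf 1=0$, and use $\mathbf 1^\top X_k=d_k$.

Let $p(q)$ be the density of $F(q)$ at the point $q$. Let $\mathbb E_q$ denote expectation given $F(q)=q$, obtained by restricting $\rho$ to this affine subspace and normalising.

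**Lemma A.1.** *Almost surely, $F$ has finitely many fixed points, all non-degenerate, and their indices sum to one. If $f$ is measurable and $|f(q,\xi,B)|$ is bounded by a polynomial in $\|q\|$, then*
$$\mathbb E\sum_{q=F(q)}\operatorname{ind}(q)\,f=\int p(q)\,\mathbb E_q\big[f\det(I-DF(q))\big]\,dq,$$
*and both sides converge absolutely.*

*Proof.* The fixed points solve $G_B(q):=q-B\phi(q)=\xi$, and $DG_B=I-DF$. The map $G_B$ is a bounded perturbation of the identity, so it is proper and has degree one. For each $B$, almost every $\xi$ is a regular value by Sard's theorem. This proves the first claim.

Applying the area formula for each $B$, the left side becomes
$$\iint f(q,G_B(q),B)\,\det DG_B(q)\,\rho(G_B(q),B)\,dq\,dB,$$
which is the right side. The determinant is polynomially bounded in $B$, and $\|q\|\le\|G_B(q)\|+C'\|B\|$. The integrand therefore decays exponentially in $(q,B)$. □

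**Lemma A.2.** *Suppose also that the rows $(\xi_a,B_a)$ are independent, with exponentially bounded densities $\rho_a$, and that $F_a$ does not depend on $q_a$. Put $\Psi_a(q)=\mathbb P(F_a(q)\le q_a)$. Then $\Psi$ is Lipschitz, and the index law has density $\det D\Psi$.*

*Proof.* Write $G_a(q,b)=q_a-\langle b,\phi(q)\rangle$, so that
$$\Psi_a(q)=\int\int_{-\infty}^{G_a(q,b)}\rho_a(t,b)\,dt\,db .$$
The inner integral is Lipschitz in $q$, with a constant $O((1+\|b\|)e^{-c\|b\|})$ that is integrable in $b$. Since $\partial G_a/\partial q_a=1$, the chain rule applies to it at almost every $q$. Hence, almost everywhere,
$$\nabla\Psi_a(q)=\int\rho_a(G_a(q,b),b)\,\nabla_qG_a(q,b)\,db .$$
By Lemma A.1, the index law has density $\int\det DG_B(q)\prod_a\rho_a(G_a(q,B_a),B_a)\,dB$. The determinant is linear in each row, so this equals $\det D\Psi(q)$. □

## B. The Law of the Equilibrium

For a non-constant $g\in\mathbb R^{m}$, put $\eta_g(t)=\langle s(tg)-\mathbf 1/m,\,g\rangle$. Then $\eta_g(0)=0$. Also $\eta_g'(t)>0$, because this derivative is the variance of $g$ under $s(tg)$. Differentiating $\|s(tg)\|^2=\sum_ie^{2tg_i}/(\sum_ie^{tg_i})^2$ gives, for $t>0$,
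$$\frac{d\ln\|s(tg)\|}{d\ln t}=t\big(\eta_g(2t)-\eta_g(t)\big)=L(s(tg))\ge0. \tag{4}$$
All three expressions vanish for constant $g$. It follows that $\partial\ln\Lambda_k/\partial\ln\theta_l=M_{kl}\ge0$.

*Proof of Lemma 3.3.* The function $L$ is continuous on the closed simplex. Take a maximiser $x$, and put $h=\sum_ix_i^2$ and $\ell=h^{-1}\sum_ix_i^2\ln x_i$. On the support of $x$, the partial derivatives of $L$ are all equal. They are given by $\psi(x_i)$, where
$$\psi(t)=\frac th(2\ln t+1-2\ell)-\ln t-1 .$$
Since $\psi''(t)=2/(ht)+1/t^2>0$, the positive coordinates of $x$ take at most two values. If they take one value, then $L(x)=0$.

Otherwise, let $w>1$ be the ratio of the two values. Let $\alpha$ be the number of small positive coordinates divided by the number of large ones. Then
$$L(x)=\Big(\frac{w^2}{w^2+\alpha}-\frac w{w+\alpha}\Big)\ln w=\frac{(w-1)\ln w}{w^2/\alpha+w+1+\alpha/w}. \tag{5}$$
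With at most eleven actions we have $\alpha\le10$, so the denominator exceeds $w^2/10+w+1$. By concavity, $\ln w\le\ln12-1+w/12\le1.485+w/12$. Therefore
$$\frac{w^2}{10}+w+1-(w-1)\ln w\ \ge\ \frac{w^2}{60}-0.402\,w+2.485 .$$
The right side is positive, because $0.402^2<0.162<0.165<4\cdot2.485/60$. Hence $L(x)<1$.

With twelve actions, take $x=(14,1,\dots,1)/25$. Then (5) gives $L(x)=2002\ln14/5175$, which exceeds one since $\ln14>2.6$. For more actions, pad this vector with zeros. □

*Proof of Theorem 3.2.* **Part 1.** Fix $q$. For each $k$, choose an orthonormal basis $e_{k1},e_{k2},\dots$ with $e_{k1}=X_k/\sigma_k$, and put $c_{kj}=A_ke_{kj}$. By isotropy, $c_{k1}$ has density $\gamma_k$. Since $F_k(q)=\sigma_kc_{k1}$,
$$p(q)=\prod_k\sigma_k^{-n_k}\gamma_k(q_k/\sigma_k).$$
The condition $F(q)=q$ says that $c_{k1}=q_k/\sigma_k$ for all $k$. As $e_{k1}^\top DX_k=\nabla\sigma_k^\top$, the $k$-th block row of $DF$ is then
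$$q_k(\nabla\ln\sigma_k)^\top+\sum_{j\ge2}c_{kj}\,e_{kj}^\top DX_k .$$

Multiply each $c_{kj}$ with $j\ge2$ by a scalar $\varepsilon_{kj}$. Each of these terms has rank at most one, so $\det(I-DF)$ is affine in each $\varepsilon_{kj}$ separately. By isotropy and independence, every choice of signs $\varepsilon_{kj}=\pm1$ preserves the conditional law. Averaging over these signs amounts to setting every $\varepsilon_{kj}=0$. Hence
$$\mathbb E_q\det(I-DF)=\det(I_n-QS^\top)=\det(I_N-S^\top Q).$$
Here the $k$-th column of $Q$ is $q_k$, padded with zeros, and the $k$-th column of $S$ is $\nabla\ln\sigma_k$. By (4),
$$(S^\top Q)_{kl}=\langle q_l,\nabla_{q_l}\ln\sigma_k\rangle=M_{kl}.$$
Lemma A.1 now gives (2).

**Part 2.** Let $Z(q)=(q_k/\sigma_k(q))_k$. Then $\det DZ=\prod_k\sigma_k^{-n_k}\det(I_n-QS^\top)$, so (2) equals $\det DZ\cdot\prod_k\gamma_k(Z_k)$. Solutions of $Z(q)=g$ correspond one-to-one to solutions of (1), through $\theta_k=\sigma_k(q)/T_k$ and $q=q^\theta$. The area formula gives (3). By Sard's theorem, almost surely none of the signs in (3) is zero.

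**Part 3.** Suppose that every $n_k\le11$. By Lemma 3.3, the row sums of the non-negative matrix $M$ are bounded by a constant less than one. The map $\ln\theta\mapsto(\ln(\Lambda_k(\theta)/T_k))_k$ is therefore a contraction in the maximum norm, and $\det(I-M)>0$. The sum in (3) has one term, with sign $+1$.

Suppose instead that the QRE is almost surely unique, so that $\mu_T\ge0$. Applying (3) to the indicator of $\{\det(I-M)<0\}$ shows that almost surely no solution has sign $-1$. Applying it to $f=1$ then shows that the expected number of solutions is one. A solution always exists, so almost surely there is exactly one.

**Part 4.** With two players, $\det(I-M)=1-L(x_1)L(x_2)$. By Lemma 3.3 and continuity, this is negative at some pair of interior strategies. Every such pair equals $x(q)$ for some $q$, and Gaussian densities are positive. □

*Proof of Theorem 3.5.* The density is given by Lemma A.2. Since $|F_{ki}(q)|\le\sqrt{d_k}\|A_k\|$ for every $q$, the preimage under $\Psi$ of a compact subset of $(0,1)^n$ is compact. So $\Psi$ has a degree over the open cube. The boundary of the cube is a null set. By the area formula, the image of $\mu_T$ is this degree times the uniform distribution. As $\mu_T$ has mass one, the degree is one. □

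## C. Exploration Reduces Expected Payoff

*Proof of Theorem 4.1.* We first remove the part of the payoff that does not depend on the agent's own action.

Let $P_k=I-2\mathbf 1\mathbf 1^\top/n_k$. In all four cases, $A_k\mapsto P_kA_k$ preserves the law of the game. For two actions, it swaps the rows and negates them. Since $s(P_ky)=s(y)$, this map conjugates $F$ by the reflection $q_k\mapsto P_kq_k$. It thus preserves indices and reverses the sign of $\langle\mathbf 1,q_k\rangle$ at each QRE. Consequently,
$$V_k=\int v_k\,d\mu_T,\qquad v_k(q)=\langle x_k(q)-\mathbf 1/n_k,\ q_k\rangle .$$
In an isotropic game, at a solution of (1),
$$v_k(q^\theta)=\Lambda_k(\theta)\,\eta_k(\theta_k),\qquad \eta_k:=\eta_{g_k}. \tag{6}$$
The right side does not involve $T$. Almost surely, it is non-decreasing in $\theta$ and strictly increasing in $\theta_k$.

**Cases (a) and (b).** By Theorem 3.2, $V_k$ is the expectation of (6) at $\theta^*$. Tarski's theorem characterises $\theta^*(T)$ as the largest $\theta$ satisfying $T_l\theta_l\le\Lambda_l(\theta)$ for all $l$. The vector $\theta^*(T')$ satisfies these inequalities, so $\theta^*(T')\le\theta^*(T)$. If $T_k'>T_k$, then
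$$\theta_k^*(T')=\frac{\Lambda_k(\theta^*(T'))}{T'_k}<\frac{\Lambda_k(\theta^*(T))}{T_k}=\theta^*_k(T).$$
Both claims follow from (6).

**Case (c).** It suffices to vary one rate $T_l$. Put $\theta_l=t$, and solve the equations of agents $l+1,\dots,l-1$ in turn around the ring. This gives a smooth, non-decreasing curve $\theta(t)$, $t\ge0$, which does not depend on $T_l$. The remaining equation is
$$T_lt=H(t):=\Lambda_l(\theta(t)),$$
where $H$ is bounded and bounded away from zero. At a solution,
$$\det(I-M)=1-\prod_kM_{k,k-1}=1-\frac{tH'(t)}{H(t)}=1-\frac{H'(t)}{T_l}.$$
Almost surely, therefore, the solutions $t_1<\dots<t_{2j+1}$ have signs $+,-,\dots,+$.

Let $\varphi_k(t)$ be the right side of (6) at $\theta(t)$. For $f=v_k$, the sum in (3) is
$$\sum_i(-1)^{i+1}\varphi_k(t_i)=\varphi_k(0)+\int_0^\infty\varphi_k'(t)\,\mathbf 1\{T_l<H(t)/t\}\,dt .$$
Since $\varphi_k'\ge0$, this is non-increasing in $T_l$. For $k=l$ it is strictly decreasing, because $\varphi_l'>0$ and the continuous function $H(t)/t$ takes every positive value.

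**Case (d).** Put $z_k=q_{k1}-q_{k2}$ and $m_k=x_{k1}-x_{k2}=\tanh(z_k/2T_k)$. On each edge, let $\delta_j=A^{kl}_{1j}-A^{kl}_{2j}$, and set $a_{kl}=(\delta_1+\delta_2)/2$ and $b_{kl}=(\delta_1-\delta_2)/2$. The QRE correspond to the solutions of
$$z_k=\sum_{l\in\mathcal N_k}(a_{kl}+b_{kl}m_l). \tag{7}$$
The indices agree, since $F$ depends on $q$ only through $z$.

The variables $\delta_1,\delta_2$ are i.i.d., even and log-concave. So the vector $\zeta_k=((a_{kl})_l,(b_{kl})_l)$ has a log-concave density that is even in each coordinate. Linear images of log-concave laws are log-concave, and log-concave densities are exponentially bounded. Lemma A.2 therefore applies to (7), with $\xi_k=\sum_la_{kl}$. Let $\Psi$ now denote the rank map of (7). By the area formula, the index law of $z$ is the signed law of the solutions of $\Psi(z)=U$, where $U$ is uniform on $(0,1)^N$.

Fix $U$ with no coordinate equal to $\frac12$. For a non-zero vector $w\ge0$, let $\kappa_k(w)>0$ be the quantile of $|\langle\zeta_k,w\rangle|$ at level $|2U_k-1|$. This quantile is unique by log-concavity, and it is homogeneous of degree one in $w$.

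It is also non-decreasing in each $w_j$. To see this, condition on $\zeta_{kj}=t$. The remaining sum $Y$ has an even log-concave law, so $\mathbb P(|Y+w_jt|\le c)$ is non-increasing in $w_j\ge0$ for every $c>0$ (Anderson, 1955).

Put $\theta_k=|z_k|/T_k$. By the symmetries of $\zeta_k$, the equation $\Psi(z)=U$ says that each $z_k$ has the sign of $U_k-\frac12$ and that
$$T_k\theta_k=\tilde\Lambda_k(\theta):=\kappa_k\big(\mathbf 1,(\tanh(\theta_l/2))_{l\in\mathcal N_k}\big).$$
The map $\tilde\Lambda$ is non-decreasing, bounded and bounded away from zero, so a solution exists.

Suppose that $\theta\ne\theta'$ are two solutions, labelled so that $\lambda=\max_k\theta_k'/\theta_k>1$. By strict concavity, there is $\lambda'\in[1,\lambda)$ with $\tanh(\lambda\theta_l/2)\le\lambda'\tanh(\theta_l/2)$ for all $l$. Monotonicity and homogeneity give $\tilde\Lambda(\theta')\le\lambda'\tilde\Lambda(\theta)$. Hence $\theta'\le\lambda'\theta$, a contradiction.

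The solution is therefore unique. Its sign is almost surely $+1$, because the index law has mass one. Finally,
$$v_k=\tfrac12z_km_k=\tfrac12\tilde\Lambda_k(\theta)\tanh(\theta_k/2).$$
This has the form (6), and the argument for cases (a) and (b) completes the proof. □

*Proof of Proposition 4.3.* Start with independent uniform $\pm1$ entries on the directed ring of four agents. For small $\epsilon>0$, take
$$T=(\epsilon^{-4},\epsilon,\epsilon,\epsilon),\qquad T'=(\epsilon^{-4},\epsilon^{-4},\epsilon,\epsilon).$$
On a ring, the weights in Lemma 2.2 exist whenever $\prod_k\|A_k\|/(2T_k)<1$. This holds at both rates, since $\|A_k\|\le2$.

Let $\epsilon\to0$. An agent with rate $\epsilon^{-4}$ plays uniformly, up to an error $O(\epsilon^4)$. An agent with rate $\epsilon$ plays its best response to its predecessor's limiting strategy, up to an exponentially small error, unless its actions tie. In a tie it plays uniformly, with an error at most $O(1/\epsilon)$ times its predecessor's. At most three such steps occur in succession, so all errors vanish.

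Against a pure strategy, a tie has probability $1/2$ and the best reward has mean $1/2$. Against the uniform strategy, both numbers are $3/8$. The limiting strategy faced by an agent with rate $\epsilon$ is independent of that agent's matrix. So, if the predecessor is pure with probability $\pi$, the agent is pure with probability $(5-\pi)/8$ and earns $(3+\pi)/8$ on average.

Under $T$, agents 1, 2 and 3 are pure with probabilities $0$, $5/8$ and $35/64$, so agent 4 earns $227/512$. Under $T'$ these probabilities are $0$, $0$ and $5/8$, so agent 4 earns $232/512$.

Fix $\epsilon$ small enough that agent 4 earns strictly more under $T'$. Add independent noise, uniform on a small symmetric interval, to every entry. The contraction condition persists and the unique QRE is continuous in the payoffs, so the inequality persists too. Finally, multiply $A_4$, $T_4$ and $T_4'$ by a large constant. The equilibrium strategies and the contraction condition are unchanged, and the gain of agent 4 now outweighs any loss to the others. □

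## D. The Limit of Q-Learning

We use two standard Gaussian estimates (Davidson & Szarek, 2001). An $n\times n$ matrix $W$ of independent standard Gaussians has $\mathbb E\|W\|\le2\sqrt n$. A 1-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/2}$.

*Proof of Theorem 5.2.* Let $\mathcal G$ be the event $\|A\|<2\tau$. Put $J=Dx(q)$, so that $DF=AJ$ and $\|J\|\le1/(2\tau)$. On $\mathcal G$, Lemma 2.2 gives a globally attracting QRE $\bar q$, and its index is $+1$. By Lemma A.1, the measure $\nu=\mathbb P(\mathcal G,\ \bar q\in\cdot\,)$ has density
$$p(q)\,\mathbb E_q[\mathbf 1_{\mathcal G}\det(I-AJ)].$$
We compare $\nu$ with $\mu_T$ on $\Omega=\{q:\|Z(q)\|\le\tau/2\}$, where $Z$ is the map from Appendix B.

Fix $q\in\Omega$. Conditionally on $F(q)=q$, we can write $A=\bar A+A^\perp$ as follows. The $k$-th block row of $\bar A$ is $Z_k(q)X_k^\top/\sigma_k$, padded with zeros. The matrix $A^\perp$ is obtained from a standard Gaussian matrix $W$ by projecting each row of block $k$ onto the vectors that are supported on the coordinates of $\mathcal N_k$ and orthogonal to $X_k$.

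The Frobenius norm of $\bar A$ is $\|Z(q)\|\le\tau/2$. Hence $\|\bar AJ\|\le1/4$ and $\det(I-\bar AJ)>0$. Since $\bar AJ=QS^\top$, the density of $\mu_T$ at $q$ is $p(q)\det(I-\bar AJ)$. Moreover,
$$\det(I-AJ)=R\,\det(I-\bar AJ),\qquad R=\det(I-A^\perp K),\qquad K=J(I-\bar AJ)^{-1},$$
and $\|K\|\le2/(3\tau)$.

The rows of $W-A^\perp$ are centred, independent of each other, and independent of $A^\perp$. By multilinearity, $R=\mathbb E[\det(I-WK)\mid A^\perp]$ and $\mathbb ER=1$. To bound $\mathbb E\det(I-WK)^2$, we may take $K$ diagonal, by orthogonal invariance of $W$, and expand in principal minors of $W$. Distinct principal minors are orthogonal in $L^2$, and one of size $j$ has second moment $j!$. As $n\|K\|^2\le1/36$, Jensen's inequality gives
$$\mathbb ER^2\le\sum_j\binom nj\,j!\,\|K\|^{2j}\le\sum_j(n\|K\|^2)^j\le\frac{36}{35}.$$

Jensen's inequality also gives $\mathbb E\|A^\perp\|\le\mathbb E\|W\|\le\tau/2$. Outside $\mathcal G$ we have $\|A^\perp\|\ge3\tau/2$. Since $\|A^\perp\|$ is a 1-Lipschitz function of $W$, this has probability at most $e^{-\tau^2/2}$. By Cauchy–Schwarz, $\mathbb E_q[R\mathbf 1_{\mathcal G}]\ge1-2e^{-\tau^2/4}$. Therefore
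$$\nu\ge(1-2e^{-\tau^2/4})\,\mu_T|_\Omega .$$

A solution of (1) has $q^\theta\in\Omega$ exactly when $\|g\|\le\tau/2$, and its sign is then $+1$. So (3) gives
$$\mu_T|_\Omega\ \ge\ \omega:=\mathbb P(\|g\|\le\tau/2,\ q^*\in\cdot\,).$$
As $\mathbb E\|g\|\le\sqrt n\le\tau/4$, the mass of $\omega$ is at least $1-e^{-\tau^2/32}$.

Both $\nu$ and the distribution of $q^*$ thus dominate $(1-2e^{-\tau^2/4})\,\omega$. Since $n\ge4$, we have $\tau\ge8$, and this common part has mass at least $1-2e^{-\tau^2/32}$. Couple the game with $g$ so that, on the common part, $\mathcal G$ holds and $\bar q=q^*$. This proves the theorem. □
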